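# Exponential Integrality Gaps for Minimum-Cost Actuator Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing few actuators that make a linear system controllable can be written as an integer linear program. The program of Ballotta and Joseph has polynomial size when geometric multiplicities are bounded, and it collapses to set multicover under a full spark assumption. We ask whether some other formulation avoids both assumptions and still gives useful linear programming bounds. We construct explicit integer systems with one eigenvalue and $m$ actuators on which every linear relaxation with at most $2^{m^\kappa}$ inequalities underestimates the optimum by a factor of at least $2^{m^\kappa}$ for some $0/1$ actuator costs. Here $\kappa>0$ is a small absolute constant, and the relaxation may depend arbitrarily on the system but not on the costs. The same holds for undirected networks of maximum degree three. For unit costs, we study polynomial-size relaxations that treat each eigenvalue separately, on systems with $p$ distinct eigenvalues and polynomially bounded integer modal data. The harmonic gap $H(p)$ of set multicover is attainable without full spark for multiplicities up to $\sqrt{\log m/\log\log m}$, whereas polylogarithmic multiplicities can force a gap of $p/(\log p)^{O(1)}$.

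## I. Introduction

An integer program is useful largely because of its linear relaxation. Solvers use the relaxation to discard candidates, and designers use it to certify that a selection is nearly optimal. A short program with a weak relaxation serves neither purpose. We therefore investigate whether actuator selection admits formulations that are both small and strong.

*Related work:* Olshevsky [2] and Pequito *et al.* [3] connected minimal controllability to covering problems. Ballotta and Joseph [1] treat a prescribed input matrix and repeated eigenvalues. Their integer linear program (ILP) lists up to $\binom mg$ actuator subsets for an eigenvalue of geometric multiplicity $g$. Under their full spark assumption, one covering inequality replaces that list.

With one eigenvalue, actuator selection is the minimum-weight basis problem for a real matrix. Lower bounds on linear formulations originate with Yannakakis [4], and Braun *et al.* [5] extended them to approximation. Rothvoß [6] showed by counting that some matroids need exponential formulations, while regular matroids have polynomial ones [7]. The preprint [8] gives explicit hard matroids and notes that it does not settle the representable case.

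The closest result we know for real matrices is due to Cavalar *et al.* [9]. They show that monotone circuits testing whether selected columns have full rank need size $m^{\Omega(\sqrt{\log m})}$ for a non-explicit real matrix, compared with $2^{m^{1/3-o(1)}}$ over $\mathbb F_2$. Exponential circuit bounds over the reals are known for spanning one target vector [10]. Circuit lower bounds do not in general imply lower bounds for linear programs; see [11], [12] for the relation between the two. Exponentially large coefficients are known to be necessary in certain low-degree Sherali–Adams proofs [13], which is a related phenomenon for one specific hierarchy.

*Contribution:* First, we exhibit explicit real systems on which every cost-independent relaxation has either size or integrality gap $2^{m^{\Omega(1)}}$. This excludes even exponentially coarse approximation, on instances that a greedy algorithm solves exactly. We know of no earlier superpolynomial bound of this kind on the gap for real matrices.

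Second, we transfer the bound to networks of degree three. For relaxations that treat each eigenvalue separately, as those of [1] do, we also obtain a nearly linear gap for the cardinality objective.

Third, we give two small relaxations for integer data. One shows that the bounded multiplicities required in [1] may in fact grow slowly.

Our proof follows the strategy of reducing arbitrary linear programs to local reasoning [14]–[16]. It borrows the decomposition into dense distributions from [15] and the falling-factorial moments of Grigoriev [17]. The new ingredient is a construction that has full rank over the reals and hides an exponentially ill-conditioned system of equations.

*Paper organization:* Section II defines relaxations. Section III states the lower bounds, and Section IV the upper bounds. Section V concludes. The appendices contain the proofs.

## II. Relaxations of Actuator Selection

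Consider $x(t+1)=Ax(t)+Bu(t)$, or its continuous-time counterpart, with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. Call $\mathcal S\subseteq[m]$ *feasible* if $(A,B_{\mathcal S})$ is controllable, and assume that $[m]$ is feasible. For costs $c\ge0$, let
$$\operatorname{OPT}(c)=\min\Big\{\sum_{j\in\mathcal S}c_j:\ \mathcal S\text{ is feasible}\Big\}.$$
Unit costs give the problem of [1]. Costs in $\{0,1\}$ ask how many actuators must be added to those already installed.

Let $A$ have $p$ distinct eigenvalues with geometric multiplicities $g_1,\dots,g_p$, and put $G(A)=\max_i g_i$. Multiplying $B$ on the left by a basis of the $i$th left eigenspace gives the $g_i\times m$ *modal matrix* $\bar B_i$. By the Popov–Belevitch–Hautus (PBH) test, $\mathcal S$ is feasible exactly when
$$\operatorname{rk}\{\bar B_{i,\mathcal S}\}=g_i\qquad\forall i\in[p].\tag{1}$$

**Definition 1 (Relaxation).** Consider a system of linear equations and $s$ linear inequalities in $y\in\mathbb R^m$ and auxiliary variables, in which $k$ variables are required to be binary. Let $Q$ be the projection of its solution set onto $y$. It is a *relaxation* if $Q\subseteq[0,1]^m$ and $Q$ contains the indicator vector of every feasible set. Its *size* is $2^k(s+1)$, and it is *linear* if $k=0$. Its *gap* is the least $\alpha\ge1$ such that
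$$\operatorname{OPT}(c)\le\alpha\min_{y\in Q}c^{\mathsf T}y\qquad\forall c\ge0,$$
and is infinite if there is no such $\alpha$.

The coefficients may be arbitrary reals and need not be efficiently computable. They must not depend on $c$, since otherwise one could add the inequality $c^{\mathsf T}y\ge\operatorname{OPT}(c)$. To discuss the single objective $c=\mathbf 1$, we use a restriction that reflects how the formulations in [1] are built.

**Definition 2 (Modewise rule).** A *modewise rule* builds a relaxation of each rank condition in (1), called a *block*. It uses only $n,m,p$ and the unordered collection of nonzero columns of $\bar B_i$. Each block is attached to the actuators that supply its columns. The blocks share no variables except $y\in[0,1]^m$.

For example, let the rows of $W^{(i)}$ indicate the column bases of $\bar B_i$, as in [1, Algorithm 1]. The disjunctive form [18] of the ILP in [1] has the blocks
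$$y\ge (W^{(i)})^{\mathsf T}\lambda^{(i)},\qquad \mathbf 1^{\mathsf T}\lambda^{(i)}=1,\qquad\lambda^{(i)}\ge0.\tag{2}$$
The full spark assumption says that any $g_i$ nonzero columns of $\bar B_i$ are independent. If $\mathcal T_i$ indexes the nonzero columns, then (2) can be replaced by
$$\sum_{j\in\mathcal T_i}y_j\ge g_i.\tag{3}$$
Both blocks have gap one. Wolsey's analysis of greedy covering [19] then gives the following benchmark, where $H(p)=\sum_{i\le p}1/i$.

**Proposition 1.** *If every block has gap one, the resulting relaxation has gap at most $H(p)$.*

*Proof.* See Appendix I. ∎

## III. Lower Bounds

Our main result concerns $A=0$. There is then one eigenvalue, and a set is feasible exactly when its columns span the state space.

**Theorem 2.** *For every sufficiently large integer $d$, one can construct in time $d^{O(1)}$ a matrix $B_d\in\mathbb Z^{n_d\times m_d}$ of rank $n_d$ with the following properties.*

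1. *Its dimensions and entries are bounded by $d^{O(1)}$. Its columns are distinct and nonzero, and each has $O(1)$ nonzero entries.*
2. *For every relaxation $Q$ of $(0,B_d)$ of size at most $d^d$, there are an infeasible set $\mathcal U$ and a point $y\in Q$ with*
$$\sum_{j\notin\mathcal U}y_j<d^{-d}.\tag{4}$$

*In particular, every relaxation has size or gap greater than $d^d\ge2^{m_d^\kappa}$, for an absolute constant $\kappa>0$.*

*Proof.* See Appendix II. ∎

If the actuators in $\mathcal U$ are installed, at least one more is needed. The relaxation certifies only an exponentially small fraction of one.

*Idea of the construction:* There are two obstacles. The first is that integer matrices with small entries and well-conditioned bases have small relaxations with polynomial gap (Section IV). We therefore start from equations that force a variable $\tau$ to vanish, but whose inconsistency with $\tau=1$ can be made exponentially small.

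The second obstacle is full rank. The usual way to hide such equations from a linear program is to read their variables from secret positions in a large table. Most table entries are then unconstrained, so the selected actuators do not control the system. We instead give every table entry its own copy of the equations, in which that entry plays the role of $\tau$. All copies read from the same table, so together they force the whole table to vanish.

The lower bound persists when each actuator drives one node of a sparse network. Rounding the linear programming bound up to an integer does not repair it.

**Corollary 3.** *For every $\delta\in(0,1)$, there are $\kappa>0$ and an explicit infinite family of undirected graphs of maximum degree three with the following property. Let $A$ be the adjacency matrix of such a graph on $n$ nodes, and let $B=I$. For every relaxation $Q$ of size at most $2^{n^\kappa}$, some $c\in\{0,1\}^n$ satisfies*
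$$\operatorname{OPT}(c)\ge n^{1-\delta},\qquad \min_{y\in Q}c^{\mathsf T}y\le2^{-n^\kappa}.$$

*Proof.* See Appendix V. ∎

We next return to the cardinality objective.

**Corollary 4.** *Let $p=2^d$ with $d$ sufficiently large, and put $n=pn_d$ and $m=pm_d$. Consider a modewise rule whose block for $B_d$, at these dimensions, has size at most $p^{\log_2\log_2p}$. There is a system of these dimensions that requires at least $p$ actuators, while the relaxation contains a point with $\mathbf 1^{\mathsf T}y\le(\log p)^{O(1)}$. Its state matrix is diagonal with $p$ distinct eigenvalues. Both $G(A)$ and the entries of its integer modal matrices are bounded by $(\log p)^{O(1)}$.*

*Proof.* The size bound equals $d^d$. Apply Theorem 2 to the block, obtaining $\mathcal U$ and $y$. Let $A=\operatorname{diag}(I,2I,\dots,pI)$, with blocks of order $n_d$.

For $j\in\mathcal U$, create one actuator that applies column $j$ of $B_d$ to every mode. For $j\notin\mathcal U$, create $p$ private actuators, each applying that column to one mode. Add zero columns until there are $m$ actuators.

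Every mode has the same nonzero columns as $B_d$ and so receives the same block. Since $\mathcal U$ is infeasible, every mode needs a private actuator. On the other hand, giving the value $y_j$ to every actuator derived from column $j$ satisfies all blocks. Its total is at most $m_d+pd^{-d}\le m_d+1$. ∎

Since $n,m\le p(\log p)^{O(1)}$, Corollary 4 covers every modewise rule of polynomial size. For such rules, the guarantee $H(p)$ of Proposition 1 deteriorates to $p/(\log p)^{O(1)}$.

Theorem 2 also extends to the robust problem of [1], in which any $f$ actuators may fail. Repeat each column of $B_d$ exactly $f+1$ times. Equating the variables of the copies turns a relaxation of the robust problem into one of $(0,B_d)$. If only copies of columns outside $\mathcal U$ are charged, the relaxation gives less than $(f+1)d^{-d}$, while the robust optimum is at least $f+1$.

## IV. Small Relaxations

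Two constructions show what remains possible for integer data.

**Theorem 5.** *Let $\bar B\in\mathbb Z^{g\times m}$ have rank $g$ and entries of absolute value at most $L$, where $L\ge2$. Put $t=\lfloor g\log_2(gL)\rfloor+1$. Then $(0,\bar B)$ has linear relaxations with*

1. *size $O(gm)$ and gap at most $(gL)^{g+2}$;*
2. *size $O\big(t(m+t^{2g^2})\big)$ and gap one.*

*Proof.* See Appendix VI. ∎

The first is a big-$M$ formulation. Its proof gives gap at most $g^2LM$ whenever $M$ bounds the entries of the inverses of all column bases. Exponentially ill-conditioned bases are therefore necessary in Theorem 2.

The second performs the enumeration (2) modulo several small primes, after merging equal columns. It has polynomial size if $L\le m^{O(1)}$ and $g=O(\sqrt{\log m/\log\log m})$. By Proposition 1, integer modal matrices in this range admit a polynomial-size modewise relaxation with gap at most $H(p)$, without full spark. Corollary 4 shows that this fails once $G(A)$ reaches a fixed power of $\log m$.

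**Table I.** Relaxations for one eigenvalue of multiplicity $g$.

| Relaxation | Assumption | Size | Gap |
|---|---|---|---|
| Multicover (3) | Full spark | $O(m)$ | $1$ |
| Enumeration (2) | None | $O\big(m+\binom mg\big)$ | $1$ |
| Small primes | Integer entries bounded by $L$ | $O(t(m+t^{2g^2}))$ | $1$ |
| Big-$M$ | Integer entries bounded by $L$ | $O(gm)$ | $\le(gL)^{g+2}$ |
| Any | The matrix $B_d$ | $\le2^{m^\kappa}$ | $\ge2^{m^\kappa}$ |

## V. Conclusion

Without assumptions on the modal matrices, no cost-independent relaxation of actuator selection is both small and even roughly accurate. For modewise rules and polynomially bounded integer modal data, the multiplicity at which polynomial size and gap $H(p)$ become incompatible lies between two fixed powers of $\log m$.

We have not optimized the exponent $\kappa$, which is very small. It remains open whether polynomial-size relaxations can substantially improve on the big-$M$ gap, and whether semidefinite relaxations obey the same lower bound.

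## Appendix I: Proof of Proposition 1

Let $\Delta(\mathcal S)=\sum_i(g_i-\operatorname{rk}\{\bar B_{i,\mathcal S}\})$, and let $\rho_j(\mathcal S)\in\{0,\dots,p\}$ be its decrease when $j$ is added. A spanning set for mode $i$ contains at least $g_i-\operatorname{rk}\{\bar B_{i,\mathcal S}\}$ columns outside the span of $\bar B_{i,\mathcal S}$. A block of gap one implies the corresponding inequality for $y$. Summing over the modes, every $y$ in the relaxation satisfies
$$\sum_j\rho_j(\mathcal S)y_j\ge\Delta(\mathcal S).$$

Starting from $\mathcal S_0=\emptyset$, repeatedly add an actuator minimizing $c_j/\rho_j(\mathcal S_{t-1})$ among those with positive decrease. Call the minimum $\theta_t$, and put $\theta_0=0$. Submodularity of rank makes $\theta_t$ nondecreasing. The cost of the final set is
$$\sum_t(\theta_t-\theta_{t-1})\Delta(\mathcal S_{t-1})\le\sum_jy_j\sum_t(\theta_t-\theta_{t-1})\rho_j(\mathcal S_{t-1}).$$
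Since $\theta_t\rho_j(\mathcal S_{t-1})\le c_j$, the inner sum is at most
$$\int_0^\infty\min\{p,\lfloor c_j/\theta\rfloor\}\,\mathrm d\theta=c_jH(p).\qquad∎$$

## Appendix II: Proof of Theorem 2

In Appendices II–IV, $d$ is sufficiently large and
$$D=4d,\qquad K=d^2,\qquad q=d^6,\qquad R=q^{31}.$$

### A. The base equations

Take disjoint vertex sets $V_0,\dots,V_K$ with
$$|V_0|=2D+1,\qquad |V_i|=3D\quad(0<i<K),\qquad |V_K|=D.$$
For $0\le i<K$, an *edge of type $i$* consists of two vertices of $V_i$ and one of $V_{i+1}$. Let $\mathcal H$ be the set of all these edges, so $|\mathcal H|=O(d^5)$. List the edges containing a vertex $v$ as $h(v,1),\dots,h(v,\deg v)$.

The set $\mathcal W$ of *wires* consists of the edges and the pairs $(v,i)$ with $1\le i\le\deg v$. In the unknowns $\tau$ and $(\xi_w)_{w\in\mathcal W}$, with the convention $\xi_{v,0}=0$, consider
$$\xi_{v,i}-\xi_{v,i-1}-\xi_{h(v,i)}=0,\qquad \xi_{v,\deg v}-\tau=0.\tag{5}$$
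There are at most $q$ equations, and $|\mathcal W|+1=4|\mathcal H|+1\le q$.

Every solution has $\tau=0$. Indeed, (5) gives $\sum_{h\ni v}\xi_h=\tau$ for every $v$. Let $\Sigma_i$ be the sum of $\xi_h$ over the edges of type $i$. Summing over each layer yields
$$\Sigma_{K-1}=D\tau,\qquad \Sigma_{i-1}+2\Sigma_i=3D\tau\quad(0<i<K),\qquad 2\Sigma_0=(2D+1)\tau.$$
The first two relations give $\Sigma_0=D\tau$, and the third then gives $\tau=0$.

A *matching* $X$ is a set of pairwise disjoint edges. Let $\operatorname{unc}(X)$ count the vertices it leaves uncovered. Define $x(X)\in\{0,1\}^{\mathcal W}$ by
$$x_h=\mathbf 1[h\in X],\qquad x_{v,i}=\sum_{i'\le i}x_{h(v,i')}.$$
The assignment $\xi=\tau x(X)$ violates exactly $\operatorname{unc}(X)$ equations if $\tau\ne0$, and none if $\tau=0$.

We regard a function of $x$ as a function of $X$ through $x(X)$. Call it *local* if it depends on at most $3d$ coordinates of $x$. The next lemma gives a signed average that treats local functions almost as a probability distribution would, yet sees almost no violated equation.

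**Lemma 6.** *There is a linear functional $\Lambda$ on the real functions of matchings such that*

1. *$\Lambda(1)=1$ and $|\Lambda(\operatorname{unc})|\le2^{-K}$;*
2. *$|\Lambda(F)|\le q^{3d}\|F\|_\infty$ for every $F$;*
3. *$\Lambda(F)\ge-q^{-2d}\|F\|_\infty$ for every nonnegative local $F$.*

*Proof.* See Appendix III. ∎

### B. The input matrix

Let $\mathcal J=[R]\times\mathbb Z_q$ index the *table*, and let $\mathcal P=\mathcal J\times\mathcal W\times\{0,\dots,39\}$ be the set of *positions*. A *wiring* is a map $u:\mathcal P\to\mathcal J$.

Introduce real variables $z\in\mathbb R^{\mathcal J}$ and $\omega\in\mathbb R^{\mathcal J\times\mathcal W}$. For each $j\in\mathcal J$, make a copy of (5) with the substitutions
$$\tau=z_j,\qquad \xi_w=\sum_{l=0}^{39}q^lz_{u(j,w,l)}-\omega_{j,w}.\tag{6}$$
Let $\mathcal S(u)$ be the set of resulting linear forms in $(z,\omega)$. Their $\omega$-parts are distinct and nonzero, and $|\mathcal S(u)|\le q^{33}$.

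The actuators are the forms in $\mathcal E=\bigcup_u\mathcal S(u)$. Each form uses at most 120 values of $u$, so $|\mathcal E|=q^{O(1)}$. It has at most 123 nonzero coefficients, each of magnitude at most $q^{40}$. Write the forms as columns and keep a maximal independent set of rows. This gives $B_d$ and proves property 1. A set is feasible exactly when it spans $\operatorname{span}\mathcal E$.

Every $\mathcal S(u)$ is feasible. If its forms vanish at $(z,\omega)$, then copy $j$ forces $z_j=0$, so $z=0$. At $z=0$ the values of the forms do not depend on the wiring. Hence all forms in $\mathcal E$ vanish there.

It also follows that, for $z\ne0$, the set $\mathcal U(z,\omega)$ of forms vanishing at $(z,\omega)$ is infeasible.

### C. A distribution of feasible and infeasible sets

For $\zeta\in\mathbb Z_q^R$, define a table $z=z(\zeta)$ by
$$z_{(i,\sigma)}=(\zeta_i+\sigma)\bmod q\ \in\{0,\dots,q-1\}.$$
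Each value occurs exactly $R$ times. Let $\Omega=\{1-q,\dots,q^{40}-1\}^{\mathcal J\times\mathcal W}$. For $\omega\in\Omega$, put
$$N(u;\zeta,\omega)=|\mathcal S(u)\setminus\mathcal U(z(\zeta),\omega)|.$$

Given $x\in\{0,1\}^{\mathcal W}$, draw $u$ and $\zeta$ independently and uniformly, and set
$$\omega_{j,w}=\sum_{l=0}^{39}q^lz_{u(j,w,l)}-x_wz_j.\tag{7}$$
Write $\mathbb E_x$ for expectation in this experiment. In copy $j$, (6) becomes $\xi=z_jx$. Thus, for $x=x(X)$, we always have
$$N(u;\zeta,\omega)=R(q-1)\operatorname{unc}(X).\tag{8}$$

**Lemma 7.** *For any $a:\mathcal J^{\mathcal P}\to[0,1]$ and $b:\mathbb Z_q^R\times\Omega\to[0,1]$, the function $F(x)=\mathbb E_x[a(u)b(\zeta,\omega)]$ satisfies $\Lambda(F)\ge-7q^{-d}$.*

*Proof.* See Appendix IV. ∎

### D. Completing the proof

Put $\varepsilon=d^{-d}$. Suppose that a relaxation of size $r\le d^d$ satisfies $\sum_{j\notin\mathcal U}y_j\ge\varepsilon$ for every $y\in Q$ and every infeasible $\mathcal U$. We apply the factorization argument of [4], [5].

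Fix the values of the $k$ binary variables so that the remaining polyhedron is nonempty. By Farkas' lemma, on this polyhedron $\sum_{j\notin\mathcal U}y_j-\varepsilon$ is a nonnegative combination of the constant $1$ and the $s$ slacks. The coefficients depend only on $\mathcal U$ and the binary values.

For each $u$, choose one solution extending the indicator of $\mathcal S(u)$, and evaluate these identities there. Separating the $2^k$ binary assignments gives nonnegative functions $a_t,b_t$ such that
$$N(u;\zeta,\omega)-\varepsilon=\sum_{t=1}^{r}a_t(u)b_t(\zeta,\omega)$$
for all $u$, $\zeta$ and $\omega\in\Omega$. Since $N\le q^{33}$, we have $\|a_t\|_\infty\|b_t\|_\infty\le q^{33}$.

Take $\mathbb E_{x(X)}$ and then apply $\Lambda$. By (8) and Lemma 7,
$$R(q-1)\Lambda(\operatorname{unc})-\varepsilon\ge-7rq^{33-d}.$$
Lemma 6 now gives
$$d^{-d}\le q^{32}2^{-d^2}+7q^{33}d^{-5d},$$
which is false for large $d$. This proves (4). The bound on the gap follows by giving cost zero to $\mathcal U$ and cost one to all other actuators. ∎

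## Appendix III: Proof of Lemma 6

We imitate a uniformly random matching that has the noninteger number
$$t_i=D+\tfrac12\left(-\tfrac12\right)^i\qquad(0\le i<K)$$
of edges of type $i$. Put $t_{-1}=t_K=0$. Then
$$2t_i+t_{i-1}=|V_i|\quad(0\le i<K),\qquad |t_{K-1}-D|=2^{-K}.\tag{9}$$

The functions $e_M(X)=\mathbf 1[M\subseteq X]$, indexed by matchings $M$, form a basis. Let $M$ have $k_i$ edges of type $i$, with $k_{-1}=k_K=0$. Writing $(t)_k=t(t-1)\cdots(t-k+1)$, define
$$\Lambda(e_M)=\frac{\prod_{i<K}2^{k_i}(t_i)_{k_i}}{\prod_{i\le K}(|V_i|)_{2k_i+k_{i-1}}}\qquad\text{if }|M|\le3d,$$
and $\Lambda(e_M)=0$ otherwise.

Suppose $|M|<3d$. Layer $i$ then has $r_i=|V_i|-2k_i-k_{i-1}\ge2$ uncovered vertices. Adding a disjoint edge of type $i$ multiplies $\Lambda(e_M)$ by
$$\frac{2(t_i-k_i)}{r_i(r_i-1)r_{i+1}}.$$
By (9), this factor lies in $(0,1]$. Hence $0\le\Lambda(e_M)\le1$ for all $M$.

Let $o_v=1-\sum_{h\ni v}e_{\{h\}}$ be the indicator that $v$ is uncovered. If $M$ covers $v$, then $o_ve_M=0$. Otherwise let $v\in V_i$. The edges through $v$ that avoid $M$ number $(r_i-1)r_{i+1}$ of type $i$ and $\binom{r_{i-1}}2$ of type $i-1$, where these types exist. Therefore
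$$\Lambda(o_ve_M)=\Lambda(e_M)\left(1-\frac{2(t_i-k_i)+t_{i-1}-k_{i-1}}{r_i}\right).$$
This is zero for $i<K$, and equals $\Lambda(e_M)(D-t_{K-1})/r_K$ for $i=K$. In particular,
$$|\Lambda(o_ve_M)|\le2^{-K}\qquad\text{whenever }|M|<3d.\tag{10}$$
Taking $M=\emptyset$ gives $\Lambda(1)=1$ and $\Lambda(\operatorname{unc})=D-t_{K-1}$. This proves part 1.

The coefficient of $e_M$ in $F$ is $\sum_{X\subseteq M}(-1)^{|M\setminus X|}F(X)$. Thus
$$|\Lambda(F)|\le\sum_{|M|\le3d}2^{|M|}\|F\|_\infty\le(2|\mathcal H|+1)^{3d}\|F\|_\infty,$$
which proves part 2.

For part 3, note that each coordinate of $x(X)$ is determined by which edge, if any, covers one particular vertex. A nonnegative local $F$ is therefore a combination of at most $q^{3d}$ products, with coefficients in $[0,\|F\|_\infty]$. Each product has at most $3d$ factors of the form $o_v$ or $e_{\{h\}}$.

A product with no factor $o_v$ is zero or some $e_M$, so $\Lambda$ is nonnegative on it. In any other product, keep one factor $o_v$ and expand the rest. This gives at most $q^{3d}$ terms $\pm o_ve_M$ with $|M|<3d$. By (10),
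$$\Lambda(F)\ge-q^{6d}2^{-d^2}\|F\|_\infty\ge-q^{-2d}\|F\|_\infty.\qquad∎$$

## Appendix IV: Proof of Lemma 7

Densities and norms are taken with respect to uniform probability measures. A function on a product space has *degree at most $\ell$* if it is a sum of functions of at most $\ell$ coordinates each.

We use the hypercontractive inequality [20, Theorem 10.21]. It states that, on a finite product space in which each coordinate value has probability at least $\lambda$, every real $h$ of degree at most $\ell$ satisfies
$$\|h\|_r\le\big(\sqrt{r-1}\,\lambda^{1/r-1/2}\big)^\ell\|h\|_2\qquad(r>2).$$
On a power of $\mathbb Z_q$, taking $r=q$ gives
$$\|h\|_q\le q^\ell\|h\|_2.\tag{11}$$

Write $\chi(t)=e^{2\pi\mathrm it/q}$, and let $|\theta|$ be the number of nonzero coordinates of a frequency $\theta$. Let $\varphi$ be a density on a power of $\mathbb Z_q$, and let $h$ be its Fourier part with $|\theta|=\ell$. Hölder's inequality gives $\|h\|_2^2=\mathbb E[\varphi h]\le\|\varphi\|_\infty^{1/q}\|h\|_q$. With (11), this yields
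$$\sum_{|\theta|=\ell}|\hat\varphi(\theta)|^2\le q^{2\ell}\|\varphi\|_\infty^{2/q}.\tag{12}$$

### A. Dense wirings

Call a random wiring *dense* if it is fixed on a set $J$ of at most $d$ positions and, on $\mathcal P'=\mathcal P\setminus J$, both of the following hold:

- its density $\phi$ is at most $q^{5d}$;
- its marginal density on any $\ell$ positions is at most $q^{5\ell}$.

Draw a dense wiring and an independent uniform $\zeta$. Call $\eta=(z_{u(\nu)})_{\nu\in\mathcal P'}\in\mathbb Z_q^{\mathcal P'}$ the *digits*. The digit at position $(j,w,l)$ belongs to wire $w$. Let $\Psi(\zeta,\cdot)$ be the density of $\eta$ given $\zeta$.

**Lemma 8.** *One can write $\Psi=1+\sum_T\Psi_T+\Psi_>$, where $T$ ranges over the nonempty sets of at most $d$ wires, $\Psi_T$ depends only on $\zeta$ and the digits of the wires in $T$, and*
$$\sum_T\|\Psi_T\|_q\le\tfrac12,\qquad\|\Psi_>\|_2\le q^{-5d}.$$

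*Proof.* Write the wiring on $\mathcal P'$ as $(\iota,\sigma)\in[R]^{\mathcal P'}\times\mathbb Z_q^{\mathcal P'}$, so that $\eta_\nu=\zeta_{\iota_\nu}+\sigma_\nu$. Put $\phi_\iota=\phi(\iota,\cdot)$. For $\theta\in\mathbb Z_q^{\mathcal P'}$, define $\iota_*\theta\in\mathbb Z_q^R$ by $(\iota_*\theta)_i=\sum_{\nu:\iota_\nu=i}\theta_\nu$.

With $\mathbb E_\iota$ denoting the uniform average, the Fourier coefficients of $\Psi$ in $\eta$ are
$$\hat\Psi_\zeta(\theta)=\mathbb E_\iota\big[\hat\phi_\iota(\theta)\,\chi(-\langle\iota_*\theta,\zeta\rangle)\big].\tag{13}$$
Parseval's identity in $\zeta$ gives
$$\mathbb E_\zeta|\hat\Psi_\zeta(\theta)|^2=\sum_{\psi\in\mathbb Z_q^R}\Big|\mathbb E_\iota\big[\hat\phi_\iota(\theta)\mathbf 1[\iota_*\theta=\psi]\big]\Big|^2.\tag{14}$$

*A collision bound.* If $\ell\le d$ and $|\theta|\ge\ell$, then for every $\psi$ and uniform $\iota$,
$$\Pr[\iota_*\theta=\psi]\le2^\ell(2d/R)^{\ell/2}\le q^{-15\ell}.\tag{15}$$
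To see this, condition on all but $\ell$ positions of the support of $\theta$. This reduces the claim to the case $|\theta|=\ell$, where we may assume $|\psi|\le\ell$.

Reveal the $\ell$ indices $\iota_\nu$ in order. Call one *old* if it lies in the support of $\psi$ or repeats an earlier index. On the event in (15), every index outside the support of $\psi$ that occurs must occur at least twice. So at least $\ell/2$ indices are old. Each is old with conditional probability at most $2d/R$, and a union bound proves (15).

*High frequencies.* Let $\Psi_>$ collect the frequencies with $|\theta|>d$. Apply Cauchy–Schwarz to each term of (14), and use (15) with $\ell=d$. Summing over $\theta$ gives
$$\|\Psi_>\|_2^2\le q^{-15d}\,\mathbb E\phi^2\le q^{-10d}.$$

*Low frequencies.* Let $1\le\ell\le d$. Write $\phi_\iota=\bar\phi(\iota)\varphi_\iota$, where $\bar\phi$ is the density of $\iota$ and $\varphi_\iota$ is the conditional density of $\sigma$. For $|\theta|=\ell$, the event in (15) depends on $\ell$ positions. By denseness, it has probability at most $q^{-10\ell}$ under $\bar\phi$.

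Apply Cauchy–Schwarz to (14) under that law, followed by (12):
$$\sum_{|\theta|=\ell}\mathbb E_\zeta|\hat\Psi_\zeta(\theta)|^2\le q^{-8\ell}\,\mathbb E_\iota\big[\bar\phi(\iota)\|\varphi_\iota\|_\infty^{2/q}\big]\le q^{-8\ell}q^{10d/q}\le4q^{-8\ell}.$$
The middle step is Jensen's inequality together with $\bar\phi(\iota)\|\varphi_\iota\|_\infty\le q^{5d}$.

Let $\Psi_{T,\ell}$ collect the frequencies with $|\theta|=\ell$ whose support meets exactly the wires in $T$. This function is real, and by (13) it has degree at most $2\ell$ in $(\zeta,\eta)$. Hence (11) gives
$$\|\Psi_{T,\ell}\|_q\le q^{2\ell}\cdot2q^{-4\ell}.$$
At most $q^\ell$ sets $T$ occur at level $\ell$. With $\Psi_T=\sum_{\ell\le d}\Psi_{T,\ell}$, we obtain $\sum_T\|\Psi_T\|_q\le\sum_{\ell\ge1}2q^{-\ell}\le1/2$. The zero frequency contributes $1$. ∎

### B. Removing wraparound

Let $\bar\omega=\omega\bmod q^{40}$, with entries in $\{0,\dots,q^{40}-1\}$. Call a wire $w$ *exposed* if $\bar\omega_{j,w}>q^{40}-q$ for some $j$. On an unexposed wire, $\omega_{j,w}=\bar\omega_{j,w}$. On every wire, (7) gives
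$$\omega_{j,w}=\big((\bar\omega_{j,w}+x_wz_j)\bmod q^{40}\big)-x_wz_j.$$
Thus, for each set $I$ of wires, there is a $[0,1]$-valued function $b_I$ with
$$b(\zeta,\omega)\,\mathbf 1[\text{the set of exposed wires is }I]=b_I(\zeta,\bar\omega,x_I).$$

For fixed $\zeta$ and uniform $u$, the digits are independent and uniform, so $\bar\omega$ is uniform. Wires are then exposed independently, each with probability at most $q^{32}q^{-39}=q^{-7}$. More than $d$ wires are exposed with probability at most $q^{-6d}$. The number of sets $I$ with $|I|\le d$ is at most $q^d$.

### C. Splitting into dense wirings

We decompose $a$ as in [15]. Let $a'$ be the part not yet removed, initially $a$. If $\mathbb Ea'>q^{-5d}$, draw $u$ with density $a'/\mathbb Ea'\le q^{5d}$. Choose an inclusion-maximal set $J$ for which some value $\alpha$ satisfies
$$\Pr[u_J=\alpha]\ge(q^5/|\mathcal J|)^{|J|}.$$
The empty set qualifies, and the density bound forces $|J|\le d$.

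Conditioned on $u_J=\alpha$, the density on the remaining positions is at most $q^{5d}$. Maximality of $J$ gives the marginal bounds, so the conditioned wiring is dense. Remove the piece $a'\mathbf 1[u_J=\alpha]$ and repeat. The support shrinks at every step, so the process ends.

We obtain $a=a_0+\sum_\beta a_\beta$, where $\mathbb Ea_0\le q^{-5d}$ and each $a_\beta/\mathbb Ea_\beta$ is the density of a dense wiring. Let $F_{\beta,I}(x)$ be the expectation of $b_I$ when $u$ has this density and $\omega$ is given by (7). Together with part B, this gives
$$\Big\|F-\sum_\beta\mathbb E[a_\beta]\sum_{|I|\le d}F_{\beta,I}\Big\|_\infty\le2q^{-5d}.\tag{16}$$

### D. Applying the functional

Fix $\beta$ and $I$. Let $\mathcal W_0$ consist of $I$ and the wires that contain a position of $J$, so $|\mathcal W_0|\le2d$. The table values read at positions in $J$ are functions of $\zeta$. For each $x$, we may therefore view $b_I$ as a function $b^x(\zeta,\eta)\in[0,1]$. Then $F_{\beta,I}(x)=\mathbb E[\Psi b^x]$, with $(\zeta,\eta)$ uniform. Define
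$$F_\emptyset(x)=\mathbb E[b^x],\qquad F_T(x)=\mathbb E[\Psi_Tb^x].$$

These functions are local. Indeed, let $w\notin\mathcal W_0\cup T$, and fix $\zeta$ and the digits of all other wires. This fixes $\Psi_T$. The function $b^x$ depends on $x_w$ and the digits of $w$ only through $(\bar\omega_{j,w})_j$, which is uniform for either value of $x_w$. Hence $F_T$ depends only on the at most $3d$ coordinates in $\mathcal W_0\cup T$. The same argument applies to $F_\emptyset$.

Put $F^+=F_\emptyset+2^{-q}$ and $\lambda_T=2\|\Psi_T\|_q$, so that $\sum_T\lambda_T\le1$. Hölder's inequality gives
$$|F_T|\le\|\Psi_T\|_q\,F_\emptyset^{1-1/q}\le\lambda_TF^+.$$
For the second inequality, distinguish the cases $F_\emptyset\ge2^{-q}$ and $F_\emptyset<2^{-q}$. Consequently,
$$\Big(1-\sum_T\lambda_T\Big)F^++\sum_T(\lambda_TF^++F_T)$$
is a sum of nonnegative local functions whose sup norms total at most $4$. It differs from $F_{\beta,I}$ by at most $2^{-q}+\|\Psi_>\|_2\le2q^{-5d}$.

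Parts 2 and 3 of Lemma 6 give $\Lambda(F_{\beta,I})\ge-6q^{-2d}$. Finally, (16) and $\sum_\beta\mathbb Ea_\beta\le1$ yield
$$\Lambda(F)\ge-6q^dq^{-2d}-2q^{-2d}\ge-7q^{-d}.\qquad∎$$

## Appendix V: Proof of Corollary 3

Compute the map $v\mapsto v^{\mathsf T}B_d$ by a straight-line program whose gates return $-a$ or $-a-b$, for distinct earlier nodes $a,b$. Two negations copy a value, and repeated addition produces integer coefficients. Thus $d^{O(1)}$ gates suffice, with each node used as an argument at most twice and with a separate output gate for each column.

Form a bipartite graph with a *value node* for each input and gate, and a *check node* for each gate. Join each check node to its gate and to that gate's arguments. All degrees are at most three.

Suppose an eigenvector of the adjacency matrix vanishes on all check nodes. The eigenvalue equations at the value nodes force its eigenvalue to be zero. The equations at the check nodes then say that it is a run of the program on a nonzero input. Conversely, every such run is an eigenvector. By the PBH test, the check nodes together with a set $\mathcal S$ of outputs control the graph exactly when $\mathcal S$ is feasible for $(0,B_d)$.

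Let this graph have $n_0$ nodes, and take $r=n_0^{\lceil1/\delta\rceil}$ disjoint copies. Then $n=rn_0=d^{O(1/\delta)}$ and $r\ge n^{1-\delta}$. Choose $\kappa>0$ so that $n^\kappa\le d$.

Given a relaxation of size at most $2^{n^\kappa}$, add equations that set $y=1$ on check nodes, set $y=0$ on value nodes other than outputs, and equate corresponding outputs across the copies. The result is a relaxation of $(0,B_d)$ of the same size. Take $\mathcal U$ and $y$ from Theorem 2.

Give cost zero to the check nodes and to the outputs in $\mathcal U$, and cost one to all other nodes. Every copy needs a node of cost one, so the optimum is at least $r$. The relaxation contains a point of cost less than $rd^{-d}\le2^{-d}\le2^{-n^\kappa}$. ∎

## Appendix VI: Proof of Theorem 5

Write $b_j$ for the columns of $\bar B$. Every minor has absolute value at most $M=(gL)^g$.

*Big-$M$ formulation:* With $X\in\mathbb R^{m\times g}$, impose
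$$\bar BX=I,\qquad -My_j\le X_{jk}\le My_j,\qquad 0\le y\le\mathbf 1.$$
A feasible set contains a basis. By Cramer's rule, the inverse of that basis, padded with zero rows, is a valid $X$. Hence this is a relaxation.

Given $c\ge0$, let $c^*$ be the least cost such that the columns of cost at most $c^*$ span. Then $\operatorname{OPT}(c)\le gc^*$. Choose $v$ orthogonal to all columns of smaller cost, with $\|v\|_\infty=|v_k|=1$. Every solution satisfies
$$1=\Big|\sum_j(v^{\mathsf T}b_j)X_{jk}\Big|\le gLM\sum_{j:\,c_j\ge c^*}y_j.$$
Therefore $\operatorname{OPT}(c)\le g^2LM\,c^{\mathsf T}y\le(gL)^{g+2}c^{\mathsf T}y$.

*Enumeration modulo primes:* Let $\pi$ range over the first $t$ primes, all of which are at most $t^2$. Introduce $y^\pi\in\mathbb R_{\ge0}^m$, and a variable $\lambda_{\pi,\mathcal B}\ge0$ for each basis $\mathcal B$ of $\mathbb F_\pi^g$. Impose
$$\sum_{\pi,\mathcal B}\lambda_{\pi,\mathcal B}=1,\qquad\sum_\pi y^\pi\le y\le\mathbf 1,$$
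$$\sum_{j:\,b_j\equiv v\ (\mathrm{mod}\ \pi)}y_j^\pi\ \ge\ \sum_{\mathcal B\ni v}\lambda_{\pi,\mathcal B}\qquad\forall\pi,\ \forall v\in\mathbb F_\pi^g.$$
This uses $O(t(m+t^{2g^2}))$ inequalities.

A feasible set contains a basis whose determinant has absolute value at most $M<2^t$. Some listed prime $\pi$ does not divide it. Put weight one on the residues of that basis modulo $\pi$, let $y^\pi=y$ indicate the feasible set, and set all other variables to zero. This shows that the system is a relaxation.

Conversely, if $\lambda_{\pi,\mathcal B}>0$, then every $v\in\mathcal B$ is the residue of some column. Let $c_{\pi,v}$ be the least cost of such a column. The cheapest representatives are independent modulo $\pi$, and hence over the reals, so they form a feasible set. It follows that
$$c^{\mathsf T}y\ge\sum_\pi c^{\mathsf T}y^\pi\ge\sum_{\pi,\mathcal B}\lambda_{\pi,\mathcal B}\sum_{v\in\mathcal B}c_{\pi,v}\ge\operatorname{OPT}(c).\qquad∎$$
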